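# Optimal Fees for Tractable Arbitrage-Free Cost-Function Market Makers under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

A cost-function market maker for combinatorial securities cannot in general combine tractability, bounded loss and freedom from arbitrage. A flat fee per share reconciles the three, and we determine how large it must be. Assuming the Unique Games Conjecture and NP ⊄ BPP, the optimal fee is exactly 1/3 for the market of all conjunctions. For bets that two events have the same result it is exactly $(1-\alpha)/2\approx0.0607$, where $\alpha$ is the Goemans–Williamson constant. Under the same assumptions, a semidefinite relaxation characterizes the optimal fee for every finite set of payoff functions applied to literals. Weighted threshold securities require the trivial fee of 1/2 unless P = NP. Our constructions are unconditional.

Additional Key Words and Phrases: Prediction market, market maker, arbitrage, transaction fee, hardness of approximation

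## 1. INTRODUCTION

Suppose that an election market sells a dollar contract on every conjunction of state results, such as "Democrats win Ohio and Pennsylvania but lose Florida". The operator wants to compute prices quickly, to cap its losses, and to pay traders only for information. These goals conflict. Bounded loss and the absence of arbitrage force the attainable prices to fill out the *realizable polytope*, the convex hull of the payoff vectors [Abernethy et al. 2013]. Optimizing over this polytope is NP-hard [Fortnow et al. 2004], and pricing by the logarithmic market scoring rule (LMSR) is #P-hard [Chen et al. 2008].

Dudík et al. [2012] proposed enforcing a tractable set of linear constraints and tolerating the arbitrage that remains. Their work leaves open how much must remain, and whether better constraints would help. Later designs give up worst-case efficiency [Kroer et al. 2016] or exploit special structure in the securities [Hossain et al. 2025].

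We measure the remaining arbitrage by the fee per share needed to eliminate it. A fee of 1/2 is always enough: quote 1/2 for everything, so that buyers pay 1 and sellers receive 0. We ask for the smallest fee that works with a convex cost function computable in polynomial time. Write (U) for the assumption that the Unique Games Conjecture (UGC) holds and NP ⊄ BPP. Our answers are as follows.

| Securities | Optimal fee | Lower bound assumes |
|---|---|---|
| Any finite set $\Gamma$ of payoff functions, applied to literals | $\tau(\Gamma)$, defined by a semidefinite relaxation (Thm. 3.2) | (U) |
| All conjunctions | $1/3$ (Thms. 4.1, 4.3) | (U) |
| All weighted thresholds | $1/2$ (Thm. 4.4) | P ≠ NP |
| "The same party wins states $j$ and $k$" | $(1-\alpha)/2\approx0.0607$ (Thm. 5.1) | (U) |

For unrestricted conjunctions, two elementary constraints attain the optimum once prices are scaled by 2/3. Under (U), no tractable addition to them can lower the fee. For same-party securities, polynomially many linear constraints require a fee of 25 cents, as independent markets do, while one semidefinite constraint brings it to about six cents.

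These values are not the usual approximation thresholds. The largest payoff of a bundle of conjunctions can be estimated in polynomial time to within 1/4 per share, yet the fee must be 1/3. The difference comes from convexity. We show that a cost function with bounded loss implicitly prices a *surrogate* for each payoff function. The best market maker chooses the surrogate deliberately, and the lower bounds must defeat every choice.

We build on several earlier ideas. The description of no-arbitrage by a consistent price inside the spread goes back to Jouini and Kallal [1995]. Frongillo and Waggoner [2018] use a fee to neutralize arbitrage caused by privacy noise. Lemma 3.3 is the reduction of Raghavendra [2008], applied with different payoffs in its two cases; Brakensiek et al. [2023a] use it similarly for promise problems. Our contributions are the reduction from cost functions to surrogates, the resulting characterization, and the exact fees.

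All results concern the worst case, path-independent convex costs, and a flat fee. The lower bounds do not cover spreads that depend on the trading history.

## 2. PRELIMINARIES

### 2.1. Cost-based market making with a fee

Outcomes are points $\omega\in\{0,1\}^n$. A *literal* is a variable $\omega_j$ or its negation. Securities $i$ in a finite set $\mathcal I$ have payoffs $\phi_i(\omega)\in[0,1]$. Write
$$\mathcal M=\operatorname{co}\{\phi(\omega)\},\qquad V(\theta)=\max_\omega\,\theta\cdot\phi(\omega).$$
Distances between price vectors are in the $\ell_\infty$ norm.

A market maker has a differentiable convex cost function $C:\mathbb R^{\mathcal I}\to\mathbb R$ and a fee $\tau$. The market starts in state $0$. In state $\theta$, the bundle $\delta$ costs
$$C(\theta+\delta)-C(\theta)+\tau\|\delta\|_1$$
and moves the state to $\theta+\delta$. Negative entries are sales.

The market maker is *arbitrage-free* if this charge is always at least $\min_\omega\delta\cdot\phi(\omega)$. Splitting a bundle only raises the fee, so this also excludes arbitrage by sequences of trades. For the same reason, the worst-case loss, counting fee income, is
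$$L=\sup_{\theta,\omega}\big[\theta\cdot\phi(\omega)-C(\theta)+C(0)-\tau\|\theta\|_1\big].$$

A fee $\tau$ is *sufficient* for a family of markets indexed by $n$ if there are cost functions such that:

1. the market maker is arbitrage-free;
2. its loss is at most $2^{\mathrm{poly}(n)}$;
3. given the nonzero entries of a rational $\theta$, we can compute $C(\theta)$ to $b$ bits in time polynomial in $n$, $b$ and the input length.

The *optimal fee* is the infimum of the sufficient fees. Allowing exponential loss only strengthens the lower bounds.

Listing a security twice, or together with its complement, does not change which fees are sufficient, because such trades can be netted before $C$ is applied. In particular, a conjunction market also offers disjunctions.

### 2.2. Geometry of sufficient fees

The *price space* of $C$ is the closure of the image of $\nabla C$.

**LEMMA 2.1.**

1. *The market maker is arbitrage-free if and only if every point of its price space is within $\tau$ of $\mathcal M$.*
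2. *Its loss is at most $L$ if and only if for each $\omega$ there is a vector $\mu^\omega$ within $\tau$ of $\phi(\omega)$ such that*
$$C(\theta)-C(0)\ge\theta\cdot\mu^\omega-L\quad\text{for all }\theta.\tag{1}$$
*Any such vector lies in the price space.*

PROOF. By convexity and scaling of $\delta$, there is no arbitrage at $\theta$ exactly when
$$\delta\cdot\nabla C(\theta)+\tau\|\delta\|_1\ge\min_{\nu\in\mathcal M}\delta\cdot\nu\quad\text{for all }\delta.$$
By separation, this says that $\nabla C(\theta)\in\mathcal M+[-\tau,\tau]^{\mathcal I}$.

For part 2, note that $\theta\cdot\phi(\omega)-\tau\|\theta\|_1$ is the minimum of $\theta\cdot\mu$ over the box of radius $\tau$ around $\phi(\omega)$. The box is compact, so the minimax theorem exchanges this minimum with the supremum over $\theta$. Finally, Eq. (1) makes the conjugate of $C$ finite at $\mu^\omega$, which places $\mu^\omega$ in the price space [Rockafellar 1970, Cor. 26.4.1]. □

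Our constructions take a compact convex set $\mathcal P$ and a continuous strictly convex function $R$ on it, and set
$$C(\theta)=\max_{\mu\in\mathcal P}\,[\theta\cdot\mu-R(\mu)].\tag{2}$$
This function is differentiable, with prices in $\mathcal P$. Suppose that every point of $\mathcal P$ is within $\tau$ of $\mathcal M$, and every $\phi(\omega)$ is within $\tau$ of $\mathcal P$. By Lemma 2.1, the market maker is then arbitrage-free and loses at most $\max R-\min R$.

### 2.3. Hardness results

A *projection game* is a distribution over edges $(w,v)$ of a bipartite graph, with a map $\pi_{vw}:[r]\to[r]$ on each edge. A labeling of the vertices satisfies an edge if $\pi_{vw}$ sends the label of $v$ to the label of $w$. The *value* is the largest probability of satisfying an edge. The game is *unique* if all its maps are bijections.

The UGC [Khot 2002] states that for every $\zeta>0$ there is an $r$ for which it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\zeta$. We use three known results.

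- **(H1)** For every $\zeta>0$ there is an $r\ge2$ for which it is NP-hard to distinguish projection games of value 1 from those of value at most $\zeta$ [Arora et al. 1998; Raz 1998].
- **(H2)** Let $\gamma=1-1/\sqrt2$ [Khot et al. 2023], or assume the UGC and let $\gamma=1/2$ [Khot and Regev 2008]. For every $\eta>0$, it is NP-hard to distinguish graphs whose largest independent set has density at least $\gamma-\eta$ from those where it has density at most $\eta$.
- **(H3)** Let $\alpha=\min_{-1\le x<1}\frac{2\arccos x}{\pi(1-x)}\approx0.87857$. Under the UGC, it is NP-hard to estimate the maximum cut within any constant factor greater than $\alpha$ [Khot et al. 2007; Mossel et al. 2010].

We view these as reductions from satisfiability. The *yes case* and *no case* refer to satisfiable and unsatisfiable formulas.

## 3. MARKET MAKING WITH SURROGATE PAYOFFS

### 3.1. Every market maker prices a surrogate

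Consider the group generated by permuting and negating variables. A market is *symmetric* if this group acts on its securities so that $\phi_{\sigma i}(\sigma\omega)=\phi_i(\omega)$. A *$\tau$-surrogate* is a family of real functions $g_i$ satisfying
$$|g_i(\omega)-\phi_i(\omega)|\le\tau,\qquad g_{\sigma i}(\sigma\omega)=g_i(\omega).$$
Put $V_g(\theta)=\max_\omega\theta\cdot g(\omega)$.

Invariance is a strong restriction. If $i$ applies a function $f$ to literals of distinct variables, then $g_i(\omega)$ depends only on $f$ and the truth values of those literals. Indeed, given two pairs $(i,\omega)$ and $(i',\omega')$ that agree in these respects, match the variables of $i$ to those of $i'$, extend to a permutation, and negate variables so that $\omega$ maps to $\omega'$. Then $i$ maps to $i'$. For a conjunction, $g_i(\omega)$ depends only on its width and its number of false literals.

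**THEOREM 3.1.** *Suppose that $\tau\le1/2$ is sufficient for a symmetric family of markets. Then for each $n$ there is a $\tau$-surrogate $g$ with the following property. For every fixed $\eta>0$, a randomized polynomial-time algorithm takes $n$ and a bundle with $\|\theta\|_1\le1$ and returns a number $H$ such that, with probability at least $1-\eta$,*
$$V_g(\theta)-\eta\;\le\;H\;\le\;V(\theta)+\tau+\eta.\tag{3}$$

PROOF. Normalize $C(0)=0$. Take the vectors $\mu^\omega$ from Lemma 2.1 and let
$$g_i(\omega)=\mathbb E_\sigma\,\mu^{\sigma\omega}_{\sigma i},$$
where $\sigma$ is uniform on the group. This is a $\tau$-surrogate. Define $\sigma\theta$ by $(\sigma\theta)_{\sigma i}=\theta_i$. For $t>0$, apply Eq. (1) to the bundle $t\sigma\theta$ and the outcome $\sigma\omega$. Averaging over $\sigma$ and maximizing over $\omega$ gives
$$\mathbb E_\sigma\,C(t\sigma\theta)/t\ge V_g(\theta)-L/t.$$
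In state $t\sigma\theta$, selling back all outstanding shares is not an arbitrage. Together with the loss bound and $V(\sigma\theta)=V(\theta)$, this gives
$$V(\theta)-\tau-L/t\;\le\;C(t\sigma\theta)/t\;\le\;V(\theta)+\tau.\tag{4}$$
Choose $t\ge2L/\eta$, which takes polynomially many bits. By Eq. (4), the values $C(t\sigma\theta)/t$ lie in an interval of constant length. Sampling therefore estimates their mean to within $\eta/2$. □

The algorithm does not know $g$, which may vary with $n$. Our reductions will therefore produce several bundles, one of which works for whichever surrogate is present.

### 3.2. An optimal market maker for bounded arity

Let $\Gamma$ be a finite set of functions with values in $[0,1]$, each of at most $k$ Boolean arguments. The *$\Gamma$-market* applies every $f\in\Gamma$ to every tuple of literals of distinct variables. A surrogate is then a finite table of numbers, and the same table can be used for every $n$.

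Write $s_j=2\omega_j-1$ and $s_0=1$. A *local solution* consists of:

- a positive semidefinite matrix $X$, indexed by $\{0,\dots,n\}$, with unit diagonal;
- for each security $i$, a distribution $P_i$ on its variables such that $\mathbb E_{P_i}[s_js_{j'}]=X_{jj'}$ whenever each of $j,j'$ is a variable of $i$ or is $0$.

Let $\mathcal P_g$ be the set of vectors $(\mathbb E_{P_i}g_i)_{i\in\mathcal I}$ obtained from local solutions. Define
$$\tau(\Gamma)=\inf\big\{\tau:\ \text{some $\tau$-surrogate $g$ has }\mathcal P_g\subseteq\mathcal M+[-\tau,\tau]^{\mathcal I}\text{ for all }n\big\}.$$
The constant surrogate $1/2$ shows that $\tau(\Gamma)\le1/2$.

**THEOREM 3.2.** *Every $\tau>\tau(\Gamma)$ is sufficient for the $\Gamma$-market. Under (U), no $\tau<\tau(\Gamma)$ is sufficient.*

The second part needs the following lemma, proved in Sec. 3.3.

**LEMMA 3.3.** *Assume the UGC. Fix a surrogate $g$, a market on $m$ variables, a point $\mu\in\mathcal P_g$, a rational bundle with $\|\theta\|_1=1$, and $\eta>0$. There is a polynomial-time reduction from satisfiability to bundles $\Theta$ in $\Gamma$-markets, with $\|\Theta\|_1\le1$, such that*

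- *$V_g(\Theta)\ge\theta\cdot\mu-\eta$ in the yes case;*
- *$V(\Theta)\le V(\theta)+\eta$ in the no case.*

PROOF OF THEOREM 3.2. If $\tau>\tau(\Gamma)$, there is a rational $\tau$-surrogate $g$ for which every point of $\mathcal P_g$ is within $\tau$ of $\mathcal M$. Each outcome gives a local solution, so $g(\omega)\in\mathcal P_g$. Use Eq. (2) with $\mathcal P=\mathcal P_g$ and $R(\mu)=\frac B2\|\mu\|_2^2$, where $B>0$ is a liquidity parameter. The loss is $O(Bn^k)$. The cost is a convex quadratic program over a bounded semidefinite set of polynomial size. The uniform distribution gives a strictly feasible point, so the ellipsoid method applies.

Now suppose that some $\tau<\tau(\Gamma)$ is sufficient. For each $\tau$-surrogate $g$, separation gives a market size, a point $\mu\in\mathcal P_g$ and a rational $\theta$ with $\|\theta\|_1=1$ such that
$$c_g:=\theta\cdot\mu=V(\theta)+\tau+6\eta_g,\qquad\eta_g>0.$$
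The $\tau$-surrogates form a compact set of tables. Choose finitely many of them whose open balls of radii $\eta_g$ cover this set.

Given a formula, apply Lemma 3.3 for each chosen $g$, with error $\eta_g$. Add unused variables so that all resulting bundles have the same $n$. Apply Theorem 3.1 to each, with error at most $\eta_g$ and small total failure probability.

In the no case, the estimate for each $g$ is at most $c_g-4\eta_g$. In the yes case, the surrogate of Theorem 3.1 is within $\eta_g$ of some chosen $g$, whose estimate is then at least $c_g-3\eta_g$. Hence NP ⊆ BPP. □

### 3.3. Proof of Lemma 3.3

We use the invariance principle [Mossel et al. 2010; Isaksson and Mossel 2012]. Under a product measure, let $T$ be the operator that resamples each coordinate independently with probability $\varepsilon$. The *influence* of a coordinate on a function is the expected variance of the function in that coordinate.

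*Invariance principle.* Fix $\varepsilon,\eta'>0$, a full-support distribution $P$ on $\{\pm1\}^k$, and a Lipschitz function $\Psi:\mathbb R^k\to\mathbb R$. There is $\kappa>0$ such that the following holds for every $r$. Let $F_1,\dots,F_k:\{\pm1\}^r\to[-1,1]$, and let $Q_l$ be the multilinear polynomial of $TF_l$ under the $l$-th marginal of $P$. Suppose that all influences of all $Q_l$ are at most $\kappa$. Draw the tuples $(z^1_a,\dots,z^k_a)$ independently from $P$, for $a\in[r]$. Then $\mathbb E\,\Psi(Q_1(z^1),\dots,Q_k(z^k))$ changes by at most $\eta'$ when these tuples are replaced by Gaussian tuples with the same first and second moments.

*Construction.* Let $(X,(P_i))$ be a local solution for $\mu$. After mixing it with the uniform solution and perturbing slightly, we may assume that it is rational and that each $P_i$ has full support. This changes $\theta\cdot\mu$ arbitrarily little.

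Given a unique game, create a variable $y_{v,z}$ for each vertex $v$ and each $z\in\{\pm1\}^r$. Let $\Theta$ be the expectation of the following random trade.

1. Choose $i$ with probability $|\theta_i|$. Call its variables $j_1,\dots,j_d$.
2. Choose $w$, and then $d$ independent neighbors $v_1,\dots,v_d$.
3. For each $a\in[r]$, draw $(z^1_a,\dots,z^d_a)$ from $P_i$. Resample each bit from its marginal with probability $\varepsilon$.
4. In security $i$, replace variable $j_l$ by $y_{v_l,\,z^l\circ\pi_{v_lw}}$. Buy $\operatorname{sign}(\theta_i)$ shares of the result.

Discard trades in which two variables coincide. Because of the resampling, their probability is exponentially small in $r$. It is therefore negligible for small $\zeta$, since we may assume $r\ge1/\zeta$.

*Yes case.* Take a labeling of value at least $1-\zeta$, and set $y_{v,z}$ to the coordinate of $z$ named by the label of $v$. Except with probability $k(\zeta+\varepsilon)$, the traded security sees the sample from $P_i$ at the label of $w$. For small $\varepsilon$ and $\zeta$, this gives $V_g(\Theta)\ge\theta\cdot\mu-\eta$.

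*No case.* Fix an assignment of signs $y$. Set
$$F_v(z)=y_{v,z},\qquad F_w(z)=\mathbb E_{v\mid w}F_v(z\circ\pi_{vw}).$$
For $j\in[m]$, let $Q_{w,j}$ be the polynomial of $TF_w$ under the product measure with mean $X_{0j}$. Define $Q_{v,j}$ likewise. Let $\tilde\phi_i$ be the multilinear extension of $\phi_i$ in the sign variables. Apart from the discarded trades, the payoff of $\Theta$ is
$$\mathbb E_w\sum_i\theta_i\,\mathbb E\,\tilde\phi_i\big(Q_{w,j_1}(z^1),\dots,Q_{w,j_d}(z^d)\big),\tag{5}$$
where the strings are taken before resampling.

Call $w$ *regular* if every influence of every $Q_{w,j}$ is at most $\kappa$. For regular $w$, apply the invariance principle to each term, with error $\eta/4$ and with $\Psi$ equal to $\tilde\phi_i$ after truncation of its arguments to $[-1,1]$.

Since $X\succeq0$, there is a single Gaussian vector on all $m$ variables with the required moments. We can therefore use the same Gaussians in every term. For each of their values, the $m$ truncated numbers $Q_{w,j}$ are the means of a product distribution on outcomes. The inner sum in Eq. (5) is thus at most $V(\theta)+\eta/4$.

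Suppose that a fraction $\beta$ of the vertices $w$ are irregular. Label each by a coordinate of influence greater than $\kappa$. Give each $v$ the list of coordinates with influence at least $\kappa/2$ on some $Q_{v,j}$. The total influence of each $Q_{v,j}$ is at most $1/\varepsilon$, so the list has at most $2m/(\varepsilon\kappa)$ entries.

Influence is convex and at most 1. Hence at least a $\kappa/2$ fraction of the neighbors of an irregular $w$ have a matching label in their lists. Random choices from the lists show that
$$\zeta\ge\beta\varepsilon\kappa^2/(4m).$$
Choosing $\zeta$ last makes $\beta$ arbitrarily small, so $V(\Theta)\le V(\theta)+\eta$. □

## 4. CONJUNCTION MARKET

The securities are now all $3^n-1$ nonempty conjunctions of literals of distinct variables. We identify a conjunction $S$ with its set of literals.

### 4.1. A fee of one third is sufficient

Give each literal $\ell$ a number $p_\ell\in[0,1]$, with $p_\ell+p_{\neg\ell}=1$, and write $q_\ell=1-p_\ell$. Let $\mathcal F$ be the set of vectors $\mu$ that satisfy, for some such $p$ and all $S$,
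$$\max\Big\{0,\;1-\sum_{\ell\in S}q_\ell\Big\}\le\mu_S\le\min_{\ell\in S}p_\ell.\tag{6}$$
The upper bound is a local consistency constraint of Dudík et al. [2012]. The lower bound is the union bound, which their spanning-tree constraints imply.

**THEOREM 4.1.** *The fee $1/3$ is sufficient for the conjunction market. For any positive rational liquidity parameters $B_1,\dots,B_n$ of polynomial bit length, it works with*
$$C(\theta)=\max_{\mu\in\mathcal F}\Big[\tfrac23\,\theta\cdot\mu-\tfrac12\sum_SB_{|S|}(1-\mu_S)^2\Big],$$
*and the loss is at most $\frac12\sum_SB_{|S|}$.*

PROOF. This is Eq. (2) with $\mathcal P=\frac23\mathcal F$. The point $\frac23\phi(\omega)$ lies in $\mathcal P$ and is within $1/3$ of $\phi(\omega)$, which gives the loss bound.

Fix $\mu\in\mathcal F$. Define a distribution $A$ on outcomes as follows. Draw $u$ uniformly from $[1/2,1]$, make every literal with $p_\ell>u$ true, and set the other variables by fair coins. Each literal $\ell$ is then true with probability $p_\ell$. For a conjunction $S$ of width $k$, put $q=\max_{\ell\in S}q_\ell$. Then
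$$2\mu_S-1\le1-2q\le A(S)\le1-q.\tag{7}$$
Considering $q\ge1/k$ and $q<1/k$ separately, we also have
$$q+2\mu_S\ge q+2\max\{0,1-kq\}\ge1/k\ge2^{1-k}.\tag{8}$$
Let $\nu$ give weight $1/3$ to $A$ and weight $2/3$ to the uniform distribution. Then $3\nu(S)=A(S)+2^{1-k}$, so Eqs. (7) and (8) yield
$$2\mu_S-1\le3\nu(S)\le2\mu_S+1.$$
Thus $\frac23\mu$ is within $1/3$ of $\mathcal M$, and there is no arbitrage.

It remains to evaluate $C$. If $\theta_S=0$, the best choice of $\mu_S$ given $p$ is its upper bound. It contributes the convex penalty $\frac12B_{|S|}\max_{\ell\in S}q_\ell^2$.

We can sum this expression over all $S$ in polynomial time. Sort the literals by $q_\ell$. The number of width-$k$ conjunctions whose last literal is $\ell$ is the coefficient of $x^{k-1}$ in $\prod_j(1+c_jx)$. Here $j$ ranges over the other variables, and $c_j$ counts the literals of variable $j$ that precede $\ell$.

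Subtracting the terms with $\theta_S\ne0$ gives the total penalty of the remaining securities. We are left with a concave maximization over $p$ and the coordinates in the support of $\theta$. Its objective is efficiently computable, so the ellipsoid method applies. □

### 4.2. No smaller fee is sufficient

We use two bundles. The first, from independent sets, defeats surrogates that give false conjunctions a high value. The second defeats those that give them a low value. It comes from the next lemma, whose use of many neighbors in a projection game follows Feige [1998].

Given a projection game, introduce Boolean variables $z_{v,a}$, read as "$v$ has label $a$". Fix a small rational $\eta>0$ and let $t=\lceil\eta^{-2}\ln(1/\eta)\rceil$. Choose $w$, independent neighbors $v_1,\dots,v_t$, and a set $D\subseteq[r]$ containing each label independently with probability $\eta$. Define the random conjunctions
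$$Y=\bigwedge_{l\le t}\ \bigwedge_{a:\,\pi_{v_lw}(a)\in D}\neg z_{v_l,a},\qquad Z=\bigwedge_{a\in[r]}\neg z_{v_1,a}.$$

**LEMMA 4.2.** *If the game has value 1, some assignment satisfies $Y$ with probability $1-\eta$ and always falsifies exactly one literal of $Z$. If its value is at most $\eta/t^2$, every assignment has $\Pr[Y\wedge\neg Z]\le2\eta$.*

PROOF. In the first case, encode a perfect labeling. Then $Y$ holds exactly when the label of $w$ is outside $D$.

In the second case, fix $z$. Whenever possible, label $v$ by some $a$ with $z_{v,a}=1$. Let $\lambda_w$ be the probability that a neighbor of $w$ is labeled. Let $m_w$ be the maximum, over $b$, of the probability that a neighbor has a label projecting to $b$. Labeling each $w$ by its best $b$ shows that $\mathbb E\,m_w\le\eta/t^2$.

If $\lambda_w\le\eta$, then $\Pr[\neg Z\mid w]\le\eta$. Suppose instead that $\lambda_w>\eta$. With probability at least $1-t^2m_w$, the labeled vertices in the list $v_1,\dots,v_t$ have distinct projections. For $Y$ to hold, all these projections must avoid $D$. Therefore
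$$\Pr[Y\mid w]\le t^2m_w+(1-\eta\lambda_w)^t\le t^2m_w+\eta.$$
Averaging over $w$ completes the proof. □

**THEOREM 4.3.** *Under (U), every sufficient fee for the conjunction market is at least $1/3$. Assuming only NP ⊄ BPP, it is at least $1/(2+\sqrt2)>0.292$.*

PROOF. Take $\gamma$ from (H2), and suppose that some $\tau<1/(4-2\gamma)$ is sufficient. Fix a small $\eta>0$. From one formula, produce a graph on $N$ vertices by (H2), and a projection game with $\zeta=\eta/t^2$ by (H1). We build two bundles in the same market. Let $g$ be the surrogate from Theorem 3.1. Let $x\in[-\tau,\tau]$ be its value on a conjunction of width $rN$ with exactly $N$ false literals.

*First bundle.* Create one variable for each graph edge, specifying its orientation. For each vertex, form the conjunction saying that all incident edges point toward it. Pad this conjunction to width $rN$ with private variables. The bundle $\theta^1$ holds $1/N$ shares of each conjunction.

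The true conjunctions always correspond to an independent set, so $V(\theta^1)\le\eta$ in the no case. In the yes case, satisfy the conjunctions of a large independent set. Every other conjunction has fewer than $N$ edge literals and at least $N$ private ones. Set its private variables so that exactly $N$ of its literals are false. Since $0\le1-\tau-x\le1$,
$$V_g(\theta^1)\ge h_1-\eta,\qquad h_1=\gamma(1-\tau)+(1-\gamma)x.$$

*Second bundle.* In Lemma 4.2, replace each literal $\neg z_{v,a}$ by the conjunction of a block of $N$ new variables. Also add one private variable to each $Y$, so that it is nonempty. Let $\theta^2$ be the expectation of the trade that buys half a share of $Y$ and sells half a share of $Z$. Its support has polynomial size.

Any assignment defines $z$, with $z_{v,a}=1$ when its block is not all true. Since $Y-Z\le Y\wedge\neg Z$, the no case gives $V(\theta^2)\le\eta$. In the yes case, make each block constant, following the assignment of Lemma 4.2, and make the private variables true. Each $Z$ then has width $rN$ and exactly $N$ false literals. Hence
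$$V_g(\theta^2)\ge h_2-\eta,\qquad h_2=(1-\tau-x)/2.$$

The unknown $x$ cancels in the combination
$$h_1+2(1-\gamma)h_2=1-\tau.$$
It follows that
$$\max\{h_1,h_2\}\ge\frac{1-\tau}{3-2\gamma}>\tau.$$
Apply Eq. (3) to both bundles. The larger estimate is at most $\tau+2\eta$ in the no case, and at least $(1-\tau)/(3-2\gamma)-2\eta$ in the yes case. For small $\eta$, this decides satisfiability. The two values of $\gamma$ give the two bounds. □

Convexity is essential to this proof. Mix $A$ and the uniform distribution with equal weights. Equations (7) and (8) then show that every point of $\mathcal F$ is within $1/2$ of $\mathcal M$. Consequently,
$$\max_{\mu\in\mathcal F}\theta\cdot\mu-\tfrac14\|\theta\|_1$$
estimates $V(\theta)$ to within $\|\theta\|_1/4$ in polynomial time. Hardness of estimating $V$ alone therefore cannot give a bound above $1/4$.

### 4.3. Threshold securities

Dudík et al. [2012] suggest adding weighted thresholds, which describe events such as an electoral college victory. Consider all securities $\mathbf 1[\sum_ja_j\omega_j\ge b]$ with integer coefficients $|a_j|\le n$. Here the trivial market maker is optimal.

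**THEOREM 4.4.** *Unless P = NP, the optimal fee for weighted threshold securities is $1/2$.*

PROOF. Constant prices of $1/2$ give the upper bound. For the lower bound, the event $Y\wedge\neg Z$ of Lemma 4.2 is the threshold
$$\sum_a z_{v_1,a}\;-\;r\!\!\sum_{(v,a)\text{ in }Y}\!\!z_{v,a}\;\ge\;1.$$
Let $\theta$ be the expectation of the trade that buys one share of it. Then $V(\theta)\ge1-\eta$ in the yes case and $V(\theta)\le2\eta$ in the no case. Equation (4), with $\sigma$ the identity, needs no symmetry. If $\tau<1/2$ and $\eta$ is small, it distinguishes the cases deterministically. □

## 5. PAIR MARKETS

The *same-party market* offers $\mathbf 1[\omega_j=\omega_k]$ and its complement for every pair $j<k$. Its optimal fee is compatible with the loss bound of LMSR.

**THEOREM 5.1.** *The fee $(1-\alpha)/2$ is sufficient for the same-party market. For any rational $B>0$, it can be achieved with loss at most $Bn\ln2$, and so that trading $\delta$ shares of one security moves its price by at most $|\delta|/B$. Under (U), no smaller fee is sufficient.*

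PROOF. For the construction, treat a purchase of a complement as a sale. Let $X$ range over $n\times n$ positive semidefinite matrices with unit diagonal. Use Eq. (2) with
$$\mu_{jk}=\frac{1+\alpha X_{jk}}2,\qquad R=-B\ln\det(I+X).$$
This regularizer was used for online learning by Christiano [2014].

Put $\tau=(1-\alpha)/2$. The matrix with entries $s_js_k$ gives prices within $\tau$ of $\phi(\omega)$. Conversely, given $X$, take the signs of a centered Gaussian vector with covariance $X$, as in Goemans and Williamson [1995]. Signs $j$ and $k$ agree with probability $\nu_{jk}=1-\arccos(X_{jk})/\pi$. The definition of $\alpha$, applied at $X_{jk}$ and $-X_{jk}$, gives
$$\mu_{jk}-\tau=\alpha\,\frac{1+X_{jk}}2\le\nu_{jk}\le1-\alpha\,\frac{1-X_{jk}}2=\mu_{jk}+\tau.$$
Thus there is no arbitrage. Since $1\le\det(I+X)\le2^n$, the loss is at most $Bn\ln2$. The cost is computable by convex programming.

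For the price impact, write $W=I+X$. The second derivative of $R$ in a direction $\Delta$ is
$$B\,\|W^{-1/2}\Delta W^{-1/2}\|_F^2\ge\frac{B\Delta_{jk}^2}{W_{jj}W_{kk}}=\frac{B\Delta_{jk}^2}4.$$
Suppose that a trade of $\delta$ shares changes $\mu_{jk}$ by $d$. Adding the optimality conditions before and after the trade gives $\delta d\ge Bd^2/\alpha^2$. Hence $|d|\le|\delta|/B$.

For the lower bound, suppose that $\tau\le1/2$ is sufficient. By symmetry, a surrogate has just two values: $a\ge1-\tau$ on true securities and $b\le\tau$ on false ones. Take a graph with $e$ edges whose maximum cut contains a fraction $c\ge1/2$ of them. On each edge, buy $1/(2e)$ shares of "different" and sell as many of "same". This bundle has
$$V(\theta)=c-\tfrac12,\qquad V_g(\theta)\ge(a-b)(c-\tfrac12)\ge(1-2\tau)(c-\tfrac12).$$
By Eq. (3),
$$(1-2\tau)c-\eta\;\le\;H+\tfrac12-\tau\;\le\;c+\eta.$$
Since $\eta$ is arbitrary, (H3) forces $1-2\tau\le\alpha$. □

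This proof uses the UGC only through (H3). A recent preprint [OpenAI 2026] announces an unconditional proof of optimal Max-Cut hardness. We do not rely on it.

The next bound needs no complexity assumption.

**THEOREM 5.2.** *Suppose that a family of same-party market makers is arbitrage-free with fee $\tau$ and has finite loss. If its price spaces are projections of polyhedra with $2^{n^{o(1)}}$ facets, then $\tau\ge1/4$. Independent markets attain $1/4$.*

PROOF. By Lemma 2.1, adding $[-\tau,\tau]^{\mathcal I}$ to the price space gives a linear relaxation of $\mathcal M$ that lies within $2\tau$ of it. Kothari et al. [2017] prove that for every $\varepsilon>0$ there is $\beta>0$ such that, for large $n$, linear relaxations of Max-Cut of size below $2^{n^\beta}$ have integrality gap at least $2-\varepsilon$. Some graph therefore satisfies $c+2\tau\ge(2-\varepsilon)c$. Since $c\ge1/2$ and $\varepsilon$ is arbitrary, $\tau\ge1/4$.

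For the upper bound, use Eq. (2) with $\mathcal P=[1/4,3/4]^{\mathcal I}$ and a separable $R$. Every point of this box is within $1/4$ of the prices under the uniform distribution, and every payoff vector is within $1/4$ of the box. □

**COROLLARY 5.3.** *For conjunctions of at most two literals, the fee $0.063$ is sufficient. Under (U), every sufficient fee is at least $(1-\alpha)/4>0.030$.*

PROOF. A same-party security is the sum of two such conjunctions. A sufficient fee $\tau$ here therefore makes $2\tau$ sufficient in Theorem 5.1.

For the upper bound, Max-2-AND rounding achieves a ratio $\rho>0.874$ [Lewin et al. 2002; Brakensiek et al. 2023b]. It converts any local solution into a distribution that gives every two-literal conjunction at least $\rho$ times its local probability. The same then holds for single literals and for complements, which are sums of these conjunctions. Thus the surrogate $(1-\rho)/2+\rho\phi$ shows that $\tau(\Gamma)\le(1-\rho)/2<0.063$. Apply Theorem 3.2. □

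## 6. CONCLUSIONS

Under (U), we have characterized the optimal flat fee for every $\Gamma$-market and computed it for conjunction, threshold and same-party securities. The optimal price spaces we construct for these three markets do not contain the realizable polytope. Fee income covers the outcomes that prices cannot reach, and the same fee blocks arbitrage against prices that are not realizable.

The results are encouraging for pairs and discouraging for unrestricted conjunctions. Two questions remain open. The first is the numerical value of $\tau(\Gamma)$ for conjunctions of width two or three. The second is whether a market maker with history-dependent quotes can avoid the extra cost of convexity while still excluding arbitrage over sequences of trades.
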